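\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand*{\ket}[1]{| #1 \rangle}
\newcommand*{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[1]{| #1 \rangle \langle #1 |}

\begin{document}

\title{Learning optimal quantum models is NP-hard already for one qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum model explains observed probabilities by states and measurements on a Hilbert space. How hard is it to find the smallest space that will do? Stark proved that this problem is \emph{NP}-hard, using orthogonal representations of graphs. We give a two-paragraph proof by direct reduction from 3SAT. It rests on one fact: a nonzero measurement operator on a qubit gives probability zero to at most one state. The proof treats real and complex models at once, and it lowers the dimension at which hardness is known from three to two. Short additional arguments cover every larger dimension and the two-party setting.
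\end{abstract}

\section{Introduction}

Consider an experiment with $X$ preparations and $Y$ measurements, each with $Z$ outcomes. Let $p_{xyz}$ be the probability of outcome $z$ when measurement $y$ follows preparation $x$. Usually these numbers are known only for the triples in some set $\Omega$. To model the experiment is to find states $\rho_x$ and measurements $(E_{yz})_z$ with
\begin{equation}\label{eq:born}
  \tr(\rho_x E_{yz}) = p_{xyz} \qquad \text{for all } (x,y,z)\in\Omega .
\end{equation}
A model of dimension $X$ can simply memorize the data, and it then says nothing about the missing entries. One therefore asks for the least dimension in which \eqref{eq:born} can be solved. Stark~\cite{stark} named this problem \emph{MinDim}, and he wrote \emph{Dim-$d$} for the question of whether dimension $d$ suffices. The first assertion below is his main theorem.

\begin{theorem}\label{thm:main}
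For both complex and real models, MinDim is NP-hard. Moreover, Dim-$d$ is NP-hard for each fixed $d\ge 2$, even if all given probabilities are $0$ or $1$.
\end{theorem}

In a two-party experiment, Alice and Bob measure the two halves of one state. The corresponding problems \emph{MinDim}$^{(AB)}$ and \emph{Dim-$d^{(AB)}$} concern the dimension of each half. Again, the first assertion is from~\cite{stark}.

\begin{theorem}\label{thm:AB}
The two-party problem MinDim$^{(AB)}$ is NP-hard. Moreover, Dim-$d^{(AB)}$ is NP-hard for each fixed $d\ge2$.
\end{theorem}

Stark works at $d=3$ and starts from graph 3-coloring. He inserts a gadget of Peeters~\cite{peeters} for every pair of vertices, classifies the rank-three matrices that fit this gadget, attaches a triangle to every vertex, and uses norm estimates to force all states and measurement operators to have rank one. The real case has its own reduction from the partition problem, in growing dimension. The two-party case has its own rigidity argument.

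The graph route can be shortened. If each edge is given a measurement that perfectly distinguishes the states of its endpoints, then the optimal dimension is the orthogonal rank of the graph. The work then lies in Peeters' theorem that orthogonal rank is \emph{NP}-hard; see also \cite[Appendix~A]{briet}. Shitov~\cite{shitov} encodes arbitrary polynomial equations in partial matrices of real positive semidefinite rank three. This yields a stronger kind of hardness for a closely related problem, by a longer argument.

The proof given here needs no graph gadget and no rigidity statement, and the only hardness result it uses is that of 3SAT. A clause is represented by a single measurement, and the disjunction comes from the fact that some outcome has to occur. We have not found this reduction, or the case $d=2$, in the literature.

Its ingredients do have precedents. That positive semidefinite matrices supported on a one-dimensional kernel are proportional is used, for $3\times3$ matrices, in \cite[Lemma~5.2]{shitov}. Boolean logic is expressed through equalities and disequalities in the study of equality constraint languages~\cite{bk}. Simmons~\cite{simmons} encodes 3SAT in patterns of impossible outcomes in order to study locality. Our passage from $d$ to $d+1$ is the usual device of adding an apex vertex to a graph~\cite{lv}. Our passage to two parties is steering~\cite{hjw}; a related translation, in which Alice has dimension $X$, appears in~\cite{svw}.

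Sections~\ref{sec:notation} and~\ref{sec:problem} contain the definitions, and section~\ref{sec:sketch} explains the idea. The two theorems are proved in sections~\ref{sec:main} and~\ref{sec:AB}. The hardness of \emph{MinDim} needs only section~\ref{sec:qubit}.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. Matrices are over $\mathbb{C}$ or over $\mathbb{R}$, and every argument holds for either choice. A \emph{state} is a positive semidefinite (psd) matrix of trace one. A \emph{measurement} is a tuple of psd matrices that sum to the identity $I$. For psd matrices we have $\tr(\rho E)=\|E^{1/2}\rho^{1/2}\|_2^2$, where $\|\cdot\|_2$ is the Frobenius norm. Hence
\begin{equation}\label{eq:kernel}
  \tr(\rho E)=0 \quad\Longrightarrow\quad \operatorname{range}\rho\subseteq\ker E .
\end{equation}

\section{Problem formulation}\label{sec:problem}

All numbers in an instance are rational.
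\begin{itemize}
\item \emph{3SAT}. \emph{Instance}: a conjunction $\Phi$ of clauses $C=\ell_1\vee\ell_2\vee\ell_3$, where each literal $\ell_z$ is a variable $v$ or its negation $\neg v$. \emph{Acceptance condition}: some truth assignment satisfies $\Phi$. This problem is \emph{NP}-complete~\cite{cook,gj}.
\item \emph{Dim-$d$}. \emph{Instance}: $X,Y,Z$, a set $\Omega\subseteq[X]\times[Y]\times[Z]$, and data $p$ indexed by $\Omega$. \emph{Acceptance condition}: $p$ has a \emph{$d$-dimensional model}, that is, states and measurements of size $d\times d$ that satisfy~\eqref{eq:born}.
\item \emph{Dim-$d^{(AB)}$}. \emph{Instance}: $Y,Z,Y',Z'$, a set $\Omega\subseteq[Y]\times[Z]\times[Y']\times[Z']$, and data $q$ indexed by $\Omega$. \emph{Acceptance condition}: $q$ has a \emph{bipartite $d$-dimensional model}, that is, measurements $(A_{yz})_z$ and $(B_{y'z'})_{z'}$ of size $d\times d$ and a state $\rho$ of size $d^2\times d^2$ with $q_{yzy'z'}=\tr\bigl(\rho\,(A_{yz}\otimes B_{y'z'})\bigr)$ on $\Omega$.
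\item \emph{MinDim} and \emph{MinDim}$^{(AB)}$. \emph{Instance}: as in the previous two items. \emph{Objective}: find the least $d$ that is accepted.
\end{itemize}
A model of either kind extends to any larger dimension: pad all matrices with zeros, and add the projector onto the new directions to the first operator of each measurement. So dimension $d$ is accepted exactly when the optimum is at most $d$. Hardness of the decision problem for any one $d$ therefore implies hardness of the minimization.

\section{Proof sketch}\label{sec:sketch}

Each literal receives a qubit state, and we read the literal as true if its state equals a reference state $\tau$. One measurement per variable distinguishes the states of $v$ and $\neg v$, so they cannot both be true. One measurement per clause has an outcome for each of its three literals, and this outcome is declared impossible both for $\tau$ and for the state of the literal. If the two states differ, then on a qubit the outcome is impossible for every state. We demand that a further state $\sigma$ always produce one of these three outcomes, so one of the literals must be true.

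This is the reduction $\A_1$. A second reduction $\A_2$ raises the dimension by one, and a third reduction $\A_3$ lets Alice prepare the states remotely:
\[
  \text{\emph{3SAT}} \xrightarrow{\ \A_1\ } \text{\emph{Dim-2}}
  \xrightarrow{\ \A_2^{\,d-2}\ } \text{\emph{Dim-$d$}}
  \xrightarrow{\ \A_3\ } \text{\emph{Dim-$d^{(AB)}$}} .
\]

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Proof in dimension two}\label{sec:qubit}

\begin{definition}
Let $\Phi$ be an instance of 3SAT. The instance $\A_1(\Phi)$ asks for a state $\rho_\ell$ for each literal $\ell$, and for two more states $\tau$ and $\sigma$. It asks for a four-outcome measurement $(E_{vz})_z$ for each variable $v$, and a four-outcome measurement $(E_{Cz})_z$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$. The given probabilities are, for all $v$ and $C$,
\begin{align}
  &\tr(\rho_v E_{v1})=1, \qquad \tr(\rho_{\neg v}E_{v1})=0, \label{eq:var}\\
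  &\tr(\tau E_{Cz})=\tr(\rho_{\ell_z}E_{Cz})=0 \qquad (z=1,2,3), \label{eq:lit}\\
  &\tr(\sigma E_{C4})=0. \label{eq:some}
\end{align}
\end{definition}

\begin{lemma}[Reduction $\A_1$]\label{lem:qubit}
$\Phi$ is satisfiable if and only if $\A_1(\Phi)$ has a $2$-dimensional model.
\end{lemma}

\begin{proof}
``$\Rightarrow$'': Fix a satisfying assignment. Let $\tau=\operatorname{diag}(1,0)$ and $\sigma=\operatorname{diag}(0,1)$. Put $\rho_\ell=\tau$ if $\ell$ is true and $\rho_\ell=\sigma$ otherwise. For each variable put $E_{v1}=\rho_v$ and $E_{v2}=\rho_{\neg v}$. In each clause choose one true literal $\ell_z$, and put $E_{Cz}=\sigma$ and $E_{C4}=\tau$. Let all other operators be zero. Every measurement sums to $\tau+\sigma=I$, and \eqref{eq:var}--\eqref{eq:some} hold.

``$\Leftarrow$'': Consider a clause $C$. By \eqref{eq:some} we have $E_{C4}\ne I$, so $E_{Cz}\neq0$ for some $z\le3$. The kernel of this $2\times2$ matrix has dimension at most one. By \eqref{eq:lit} and \eqref{eq:kernel} it contains the ranges of the states $\tau$ and $\rho_{\ell_z}$, so both equal the projector onto it. Thus the set $T=\{\ell:\rho_\ell=\tau\}$ meets every clause. By \eqref{eq:var} we have $\rho_v\ne\rho_{\neg v}$, so $T$ never contains both $v$ and $\neg v$. Making all literals in $T$ true satisfies $\Phi$.
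\end{proof}

\begin{corollary}\label{cor:qubit}
Dim-$2$ and MinDim are NP-hard, over $\mathbb{C}$ and over $\mathbb{R}$.
\end{corollary}

\begin{proof}
If $\Phi$ has $n$ variables and $m$ clauses, then $\A_1(\Phi)$ has $X=2n+2$, $Y=n+m$, $Z=4$ and $|\Omega|=2n+7m$. It can be written down in polynomial time, and Lemma~\ref{lem:qubit} applies.
\end{proof}

\subsection{Proof in higher dimensions}

Let $p$ be an instance with $Z\ge2$. Form $\A_2(p)$ by adding a state $\omega$, a measurement $(G_z)_z$, and the conditions $\tr(\omega G_1)=1$ and $\tr(\rho_xG_1)=0$ for all $x\in[X]$.

\begin{lemma}[Reduction $\A_2$]\label{lem:pad}
$p$ has a $d$-dimensional model if and only if $\A_2(p)$ has a $(d+1)$-dimensional model.
\end{lemma}

\begin{proof}
``$\Rightarrow$'': Extend the model by one dimension as in section~\ref{sec:problem}. Let $\omega$ be the projector onto the new direction, and take $(G_z)_z=(\omega,I-\omega,0,\dots,0)$.

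``$\Leftarrow$'': Since $G_1\ne0$, the space $K=\ker G_1$ has dimension at most $d$. By \eqref{eq:kernel}, every $\rho_x$ is supported on $K$. Compressing the operators $\rho_x$ and $E_{yz}$ to $K$ gives a model for $p$.
\end{proof}

Hence $\A_2^{\,d-2}\circ\A_1$ reduces 3SAT to \emph{Dim-$d$} and uses only the probabilities $0$ and $1$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Remarks on the hard instances}

The theorems do not depend on the following remarks.

\begin{remark}[The optimum is finite]\label{rem:finite}
In our instances, the values given for each pair $(x,y)$ extend to a probability distribution $(f_{xyz})_z$. So $\rho_x=\ketbra{x}$ and $E_{yz}=\sum_x f_{xyz}\ketbra{x}$ form an $X$-dimensional model, whether or not $\Phi$ is satisfiable. The same construction applies to any instance that has a model at all.
\end{remark}

\begin{remark}[Three outcomes]
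The instances of \emph{Dim-3} in~\cite{stark} have $Z=3$, and we can arrange this too. Give each variable measurement three outcomes. For each clause add states $\tau_C,\sigma_C$, and use the two-literal form of \eqref{eq:lit}--\eqref{eq:some} twice: once for the list $\rho_{\ell_1},\rho_{\ell_2}$ with reference states $\tau_C,\sigma_C$, and once for the list $\tau_C,\rho_{\ell_3}$ with reference states $\tau,\sigma$. As before, this forces $\tau_C\in\{\rho_{\ell_1},\rho_{\ell_2}\}$ and $\tau\in\{\tau_C,\rho_{\ell_3}\}$. For the converse, take $(\tau_C,\sigma_C)=(\tau,\sigma)$ if $\ell_1\vee\ell_2$ is true and $(\sigma,\tau)$ otherwise, and choose the measurements as in Lemma~\ref{lem:qubit}.
\end{remark}

\begin{remark}[Approximate models]\label{rem:noise}
Stark asks whether hardness persists when the data need only be approximated. (For such results on matrix completion, see~\cite{ch}.) It does: if a qubit model satisfies \eqref{eq:var}--\eqref{eq:some} with an error of at most $0.01$ in each probability, then $\Phi$ is satisfiable.

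Indeed, by \eqref{eq:some}, for each clause some $E_{Cz}$ with $z\le 3$ has a unit eigenvector $\psi$ with eigenvalue at least $0.33$. For $\rho\in\{\tau,\rho_{\ell_z}\}$, condition \eqref{eq:lit} gives $a:=\bra{\psi}\rho\ket{\psi}\le1/33$. In an orthonormal basis $\psi,\psi^\perp$,
\[
  \rho-\ketbra{\psi^\perp}=\begin{pmatrix}a&b\\ \bar b&-a\end{pmatrix}
  \qquad\text{with } |b|^2\le a(1-a).
\]
This matrix has operator norm $\sqrt{a^2+|b|^2}\le\sqrt a<0.2$. So $T=\{\ell:\|\rho_\ell-\tau\|<0.4\}$ meets every clause. The traceless matrix $\rho_v-\rho_{\neg v}$ has at most one positive eigenvalue, so \eqref{eq:var} gives $\|\rho_v-\rho_{\neg v}\|\ge\tr\bigl((\rho_v-\rho_{\neg v})E_{v1}\bigr)\ge0.98$. Hence $T$ never contains both $v$ and $\neg v$.
\end{remark}

\section{Proof of Theorem~\ref{thm:AB}}\label{sec:AB}

Let $p$ be a one-party instance with parameters $X,Y,Z,\Omega$. In the two-party instance $\A_3(p)$, Alice has $X$ measurements with two outcomes, and Bob has $Y+1$ measurements with $Z$ outcomes. The given probabilities are
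\begin{align}
  q_{x,1,y,z}&=p_{xyz}/X && \text{for } (x,y,z)\in\Omega, \label{eq:q1}\\
  q_{x,1,Y+1,z}&=\delta_{z1}/X && \text{for } x\in[X],\ z\in[Z]. \label{eq:q2}
\end{align}

\begin{lemma}[Reduction $\A_3$]\label{lem:AB}
Let $d\le X$. Then $p$ has a $d$-dimensional model if and only if $\A_3(p)$ has a bipartite $d$-dimensional model.
\end{lemma}

\begin{proof}
``$\Rightarrow$'': Let $\rho$ be the projector onto $d^{-1/2}\sum_{j=1}^d\ket{jj}$, so that $\tr\bigl(\rho\,(A\otimes B)\bigr)=\tr(A^TB)/d$. Alice uses $A_{x1}=(d/X)\rho_x^T$ and $A_{x2}=I-A_{x1}$; the latter is psd because $d\le X$. Bob uses $B_{yz}=E_{yz}$ for $y\le Y$, and $B_{Y+1,z}=\delta_{z1}I$. This gives \eqref{eq:q1} and \eqref{eq:q2}.

``$\Leftarrow$'': With $\tr_A$ denoting the partial trace over Alice's system, put
\[
  \rho_x=X\,\tr_A\bigl[(A_{x1}^{1/2}\otimes I)\,\rho\,(A_{x1}^{1/2}\otimes I)\bigr].
\]
This matrix is psd, and $\tr(\rho_xB)=X\,\tr\bigl(\rho\,(A_{x1}\otimes B)\bigr)$ for every $B$. Summing \eqref{eq:q2} over $z$ shows that $\tr(\rho_x)=1$. By \eqref{eq:q1}, the states $\rho_x$ and Bob's first $Y$ measurements form a model for $p$.
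\end{proof}

The instance $\A_2^{\,d-2}(\A_1(\Phi))$ has $X=2n+d\ge d$ states. By Lemmas~\ref{lem:qubit}, \ref{lem:pad} and~\ref{lem:AB}, the polynomial-time map $\A_3\circ\A_2^{\,d-2}\circ\A_1$ therefore reduces 3SAT to \emph{Dim-$d^{(AB)}$}. This proves Theorem~\ref{thm:AB}.

A finite one-party optimum is at most $X$ (Remark~\ref{rem:finite}), so $\A_3$ also preserves the optimal dimension. It is thus a reduction from \emph{MinDim} to \emph{MinDim}$^{(AB)}$, as anticipated in~\cite{stark}.

\section{Conclusions}

Fitting a single qubit to a partial table of impossible and certain events is already \emph{NP}-hard. Both of Stark's theorems follow, together with the real version of the first. The dimension cannot be lowered further: \emph{Dim-1} only asks whether the given values are independent of $x$ and extend to a distribution for each $y$.

Like Stark's reductions, ours leaves entries of the table unspecified, and it says nothing about complete tables. We have also not optimized the constant in Remark~\ref{rem:noise}. It would be interesting to know the largest error for which fitting a qubit remains hard.

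\end{document}
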